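\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem*{assMOD}{Assumption MOD}
\newtheorem*{assID}{Assumption ID}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cL}{{\cal L}}
\newcommand{\argmin}{\operatorname*{argmin}}

\begin{document}

\title{\bf Identification of Mixed Logit Demand with Interactive Fixed Effects from Market Shares Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Substitution patterns in the demand model of Berry, Levinsohn and Pakes (1995) are normally identified by instruments. We show that a factor structure in the unobserved product characteristics is enough. With at most $R$ factors, independent idiosyncratic shocks and $J\ge 6R+2$ products, the distribution of market shares determines the entire joint distribution of consumers' tastes for the products. No instruments, characteristics or prices need to be observed, the loadings are unrestricted, and the distributions of tastes, factors and shocks are all nonparametric. The shocks must satisfy a tail condition, which holds for the normal, logistic and Student distributions. Without it, identification can fail for every $J$. We also give an estimator that is consistent for fixed $J$. For normal tastes with an unrestricted covariance matrix it is $\sqrt T$-consistent and asymptotically normal, with no relevance condition.
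\end{abstract}

\section{Introduction}

The demand model of Berry, Levinsohn and Pakes (1995, hereafter BLP) is used above all to measure substitution between products, which in the model is governed by the distribution of consumer tastes. With market-level data, the accepted view is that this distribution has to be identified by instruments. Berry and Haile (2014, 2021) explain why. Inverse demand depends on $J$ shares as well as $J$ prices, so instruments for the shares are needed even when prices are exogenous. These instruments are usually built from product characteristics, and in many data sets the characteristics do not vary across markets.

Moon, Shum and Weidner (2018, hereafter MSW) give the unobserved product characteristic a factor structure, partly in the hope of estimating demand without instruments. The factors can absorb the endogeneity of price. For the taste distribution, however, MSW still require instruments, and a relevance condition that they can verify only in a specific design. They also require parametric tastes, characteristics that vary over both products and markets, and, for estimation, a growing number of products.

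We show that the factor structure itself identifies the taste distribution. Suppose that mean utilities are the sum of at most $R$ common factors and of shocks that are independent across products. If $J\ge 6R+2$ and the shocks satisfy a tail condition, then the distribution of the share vector determines the joint distribution of the $J$ product-specific tastes. Tastes need not be linked to any observed characteristic. Thus all diversion ratios, and the effect of withdrawing any set of products, are identified from sales data in which prices and characteristics never change. When characteristics do vary, the MSW model with independent shocks is identified without their instruments and with a nonparametric distribution of random coefficients.

Two further results describe the scope of this finding. First, the tail condition cannot simply be dropped. For every $J$ we construct a one-factor model in which the plain logit is observationally equivalent to a logit with a normal random intercept of any variance. Second, although our proof uses the tails of the share distribution, it leads to regular estimation. For normal tastes we prove that a set of smooth moment conditions has a Jacobian of full rank. The resulting estimator is $\sqrt T$-consistent in the number of markets $T$, without parametric assumptions on factors or shocks.

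The closest earlier results weaken the need for instruments in other ways. Borusyak, Chen, Hull and Lei (2025) allow characteristics to be endogenous, but need them to vary, and need price instruments. Berry and Haile (2024) use micro data. MacKay and Miller (2025) use a supply model and a covariance restriction between demand and cost shocks. Lu and Shimizu (2025) identify parametric tastes without instruments when most idiosyncratic shocks are exactly zero. The nonparametric results of Dunker, Hoderlein and Kaido (2023), Lu, Shi and Tao (2023) and Monardo (2026) rely on instruments or on variation in characteristics. Likelihood methods often assume independent normal shocks (Jiang, Manchanda and Rossi, 2009), but there too, variation in choice sets has been regarded as the source of identification (Lewis, Ozaltun and Zervas, 2021).

The idea that one unit's idiosyncratic shock can serve as an instrument for other units is the basis of Gabaix and Koijen (2024), who study linear models. In nonlinear systems, independence alone generally fails to identify the model (Hyv\"arinen and Pajunen, 1999; Benkard and Berry, 2006). Chernozhukov, Galichon, Henry and Pass (2021) identify systems that are gradients of convex functions, as ours is, using the uniqueness theorem of Brenier (1991) and McCann (1995). They need the distribution of the unobservables to be specified in advance. Our main step is to identify that distribution, in the presence of unknown factors, by an argument at infinity in the sense of Chamberlain (1986).

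Section~2 sets out the model and Section~3 gives the identification results. Section~4 defines the estimator, whose asymptotic properties are the subject of Section~5. Section~6 concludes, and all proofs are in the appendix.

\subsection*{Notation}

A prime denotes transposition. The Euclidean and maximum norms are $\|\cdot\|$ and $|\cdot|_\infty$, the $j$-th unit vector is $\iota_j$, and $=_d$ is equality in distribution. For a set of products $B$, we obtain $x_{-B}$ by deleting the rows of $x$ that belong to $B$. The matrix $M_A$ projects onto the orthogonal complement of the columns of $A$.

\section{Model}

There are $J$ products and an outside good $j=0$. In market $t$, consumer $i$ chooses the alternative with the largest utility
\[
u_{ijt}=\delta_{jt}+v_{ij}+\epsilon_{ijt},\qquad \delta_{0t}=v_{i0}=0 .
\]
The $\epsilon_{ijt}$ are iid type I extreme value. The taste vector $v_i\in\R^J$ is independent of them and has an unknown distribution $G$, the same in all markets. The observed shares $s_t=(s_{1t},\dots,s_{Jt})'$ are
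\begin{equation}
s_{jt}=\sigma_j(\delta_t;G)=\int\frac{\exp(\delta_{jt}+v_j)}{\sum_{l=0}^J\exp(\delta_{lt}+v_l)}\,dG(v).
\end{equation}
The BLP specification is the special case $v_{ij}=x_j'\nu_i$. For every $G$, the map $\sigma(\cdot\,;G)$ is a bijection from $\R^J$ onto the set of interior share vectors (Berry, 1994). We write $\delta_t(G)=\sigma^{-1}(s_t;G)$. Because of this invertibility, every $G$ fits the data if the distribution of $\delta_t$ is unrestricted.

Following MSW, we restrict it by a factor structure,
\begin{equation}\label{factor}
\delta_{jt}=\lambda_j'f_t+e_{jt},
\end{equation}
where $\lambda=(\lambda_1,\dots,\lambda_J)'$ is an unknown $J\times R$ matrix. Since $J$ is fixed, we treat $f_t$ as a draw from an unknown distribution. The $e_{jt}$ need not be centered, so they include product intercepts. We drop the index $t$ where it plays no role.

\begin{assMOD}[\bf Model Assumptions] $\phantom{a}$
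\begin{itemize}
\item[(i)] $\E v=0$ and $\E\exp(4|v|_\infty)<\infty$.
\item[(ii)] The vector $f$ and the shocks $e_1,\dots,e_J$ are mutually independent.
\item[(iii)] $\E\exp(L\|f\|)<\infty$ for every $L>0$.
\end{itemize}
\end{assMOD}

A \emph{structure} consists of $G$, $\lambda$ and the distributions of $f$ and the $e_j$, subject to Assumption MOD. The condition $\E v=0$ is a normalization. The components of $f$ may be dependent or degenerate, and $\lambda$ may have any rank. Hence $R$ is only an upper bound on the number of factors, and the factors may be arbitrarily weak.

If prices and characteristics $X_t$ are observed and vary, the model can be read conditionally on $X_t$. The distributions of tastes, factors and shocks may then all depend on $X_t$.

\section{Identification}

The observable object is the distribution of $s$. The following conditions are imposed on the true structure only, and not on its competitors.

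\begin{assID}[\bf Assumptions for Identification] $\phantom{a}$
\begin{itemize}
\item[(i)] $J\ge 6R+2$.
\item[(ii)] Each $e_j$ has a continuous distribution function.
\item[(iii)] For all $j$ and $\tau>0$, if $\E\exp(\tau e_j)<\infty$, then $\E\exp(-\tau e_j)<\infty$.
\item[(iv)] There is $q>0$ such that $P(e_j>x)\ge\exp(-qx^2)$ for all $j$ and all large $x$.
\end{itemize}
\end{assID}

\begin{theorem}[\bf Identification]\label{th:id}
Let a structure with taste distribution $G$ satisfy Assumption ID. If another structure, with taste distribution $\tilde G$, generates the same distribution of $s$, then $\tilde G=G$. Consequently, the demand system $\sigma(\cdot\,;G)$ is identified on all of $\R^J$, and $\delta_t$ is identified in every market.
\end{theorem}

The proof starts from markets in which one product $k$ has nearly all the sales. There the log odds $\log(s_j/s_0)$ are close to $\delta_j$ plus a constant, whatever $G$ is. Such markets therefore reveal the distribution of the other mean utilities up to location, provided that they are representative of all markets.

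In general they are not representative, because selecting on a large $s_k$ also selects on $f$. We therefore weight markets by a function of a contrast $b'\delta$, where $b$ is orthogonal to the loadings of both structures. Among any $4R+1$ products, we find a contrast under which a single product becomes dominant. (A heavy-tailed shock is handled by a separate argument.) This identifies the distribution of the remaining mean utilities. The factor structure then lets us assemble these marginal distributions into the joint distribution of $\delta$.

Finally, $\sigma$ is the gradient of a convex function, and only one such map carries a given distribution of $\delta$ to the observed distribution of $s$. This last step turns information from extreme markets into knowledge of substitution in ordinary ones.

We next apply the theorem to the model of MSW. Let $X$ be the $J\times K$ matrix of prices and characteristics, and let
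\begin{equation}\label{msw}
\delta=X\beta+\lambda f+e,\qquad v=X\nu .
\end{equation}
The random coefficients $\nu$ have an unknown distribution that does not depend on $X$, with mean zero and a finite moment generating function. The dependence between $X$ and $f$ is unrestricted.

\begin{corollary}\label{cor:msw}
Consider all models \eqref{msw} in which $\E(e\,|\,X)$ is constant and Assumption MOD holds conditionally on $X$. Suppose that the true model satisfies Assumption ID conditionally on $X$, and that $X$ has rank $K$ with positive probability. Then the distribution of $(s,X)$ identifies the distribution of $\nu$. It also identifies $\beta$ if there is no $b\neq0$ for which $Xb$ lies almost surely in an affine subspace of dimension $2R$.
\end{corollary}

The condition for $\beta$ is the counterpart of the non-collinearity condition in MSW. Their instruments and relevance condition have no counterpart here. The first conclusion holds even if $X$ is constant.

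\subsection{Discussion of the Identification Conditions}

The substantive restriction is the independence in Assumption MOD(ii). MSW assume independent shocks for their distribution theory, but use only moment conditions for identification. Our result shows that independence can replace the instruments. Shocks that are common to a brand or a segment are allowed, and count as factors.

Prices may be endogenous in two ways. They may depend arbitrarily on the factors, as in Corollary~\ref{cor:msw}. Alternatively, suppose that price has no random coefficient and follows a factor model of its own, whose idiosyncratic part is correlated with the same product's $e_j$. If these pairs of shocks are independent across products and of the factors, then $\delta$ again has the form \eqref{factor}. Theorem~\ref{th:id} then applies without observing price, and an instrument is needed only for the price coefficient. We do not cover prices that respond to the idiosyncratic shocks of rivals.

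Assumption MOD(i) allows normal tastes, finite normal mixtures and all bounded tastes, but not log-normal ones. Assumption ID(i) asks for two products when there are no factors, which is the smallest possible number, and for eight products when there is one factor. We do not claim that it is sharp for $R\ge1$.

Assumption ID(iii) says that the left tail of $e_j$ has every exponential moment that the right tail has. Assumption ID(iv) says that the right tail is at least as thick as that of some normal distribution. Both hold for normal, logistic, Laplace, Gumbel, gamma, log-normal, Student and Cauchy shocks, and the family may differ across products. One might suspect that conditions of this kind are needed only for our method of proof. The next theorem shows otherwise.

\begin{theorem}[\bf Failure without a Tail Condition]\label{th:fail}
Let $J\ge2$ and $R=1$. Consider the plain logit structure with $v=0$, $\lambda_j=1$ and $e_j=\log\gamma_j$, where the $\gamma_j$ are iid gamma with shape $1/J$ and unit scale. Let $\nu$ be any scalar random variable with mean zero and a finite moment generating function. Then there is a structure with $v_1=\dots=v_J=\nu$, and with the same loadings and shocks, that generates the same distribution of $s$.
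\end{theorem}

These shocks have a smooth positive density on $\R$, but they violate ID(iii) and ID(iv). The random intercept $\nu$ governs diversion to the outside good, and in this example its variance is entirely unidentified, however many products there are.

\section{Estimator}

A factor structure survives exponential reweighting of the markets. Let $\cC(\tau;G)$ be the covariance matrix of $\delta_t(G)$ under weights proportional to $\exp\{\tau'\delta_t(G)\}$, that is,
\[
\cC(\tau;G)=\nabla^2_\tau\log\E\exp\{\tau'\delta_t(G)\}.
\]
Let $\widehat\cC(\tau;G)$ be its analog in a sample of $T$ markets. Denote the true values by $G^0$ and $\lambda^0$. Then
\begin{equation}\label{cov}
\cC_{lj}(\tau;G^0)=\lambda_l^{0\prime}\,\Phi(\tau)\,\lambda^0_j\qquad(l\ne j),
\end{equation}
where $\Phi(\tau)$ is the reweighted covariance matrix of $f$. Each column of $\cC(\tau;G^0)$, without its diagonal entry, is thus a linear combination of the loadings. Such matrices were used for linear source separation by Yeredor (2000). Bonhomme and Robin (2009) use related restrictions on cumulants.

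\medskip\noindent
{\bf Definition:} For parameter sets $\cG$ and $\cL$ and a radius $\bar\tau>0$, the estimator is given by
\begin{align}
&\text{Step 1 (least squares): for given $G$, $\lambda$, $\tau$ and $j$, compute the residual}\nonumber\\
&\qquad \widehat g_j(\tau;G,\lambda)=M_{\lambda_{-j}}\,\widehat\cC_{-j,j}(\tau;G),\nonumber\\
&\text{Step 2 (minimum distance):}\nonumber\\
&\qquad(\widehat G,\widehat\lambda)\in\argmin_{G\in\cG,\ \lambda\in\cL}\ \sum_{j=1}^J\int_{\|\tau\|\le\bar\tau}\|\widehat g_j(\tau;G,\lambda)\|^2\,d\tau .\label{est}
\end{align}

The procedure needs one share inversion per market and trial value of $G$. It does not estimate the distributions of $f$ or $e$. The radius $\bar\tau$ is fixed and may be small, so no threshold for extreme markets has to be chosen. Some reweighting is essential, because the ordinary covariance matrix has fewer off-diagonal entries than an unrestricted normal $G$ has parameters.

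\section{Consistency and Asymptotic Distribution}

All limits are taken as $T\to\infty$ with $J$ fixed.

\begin{assumption}[\bf Assumptions for Consistency]\label{ass:con} $\phantom{a}$
\begin{itemize}
\item[(i)] Markets are iid draws from a structure that satisfies Assumption ID.
\item[(ii)] $\E\exp(3\bar\tau\|\delta_t\|)<\infty$.
\item[(iii)] $\cG$ is a weakly closed set of mean zero distributions on which $\E\exp(4|v|_\infty)$ is bounded, and $G^0\in\cG$.
\item[(iv)] $\cL$ is compact, $\lambda^0\in\cL$, and $\lambda_{-j}$ has rank $R$ for all $j$ and $\lambda\in\cL$.
\end{itemize}
\end{assumption}

\begin{theorem}[\bf Consistency]\label{th:con}
Under Assumption~\ref{ass:con}, $\widehat G$ converges weakly to $G^0$ with probability one.
\end{theorem}

The set $\cG$ may be infinite dimensional, and $R$ may exceed the true number of factors. For the limiting distribution we specialize to normal tastes and a correctly chosen $R$.

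\begin{assumption}[\bf Assumptions for the Limiting Distribution]\label{ass:dist} $\phantom{a}$
\begin{itemize}
\item[(i)] $\cG=\{{\cal N}(0,\Sigma(\alpha)):\alpha\in{\cal B}\}$, where $\Sigma(\alpha)=\sum_l\alpha_l\Sigma_l\ge0$ for known, linearly independent symmetric matrices $\Sigma_l$. The set ${\cal B}$ is compact and has $\alpha^0$ in its interior.
\item[(ii)] The first $R$ rows of every $\lambda\in\cL$ form the identity matrix, and $\lambda^0$ is interior to $\cL$ among such matrices.
\item[(iii)] ${\rm Var}(f)>0$, and for every $j$ the matrix $\lambda^0_{-j}$ contains two disjoint sets of $R$ linearly independent rows.
\end{itemize}
\end{assumption}

Part (i) covers an unrestricted $J\times J$ covariance matrix, as well as normal random coefficients on fixed characteristics. Part (ii) is a normalization, and part (iii) is the condition of Anderson and Rubin (1956) for linear factor analysis. None of these conditions involves the share inversion.

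Let $\theta$ collect $\alpha$ and the free entries of $\lambda$. Let $g(\tau;\theta)$ stack the population versions of $\widehat g_1,\dots,\widehat g_J$, and let $D(\tau)$ be its Jacobian with respect to $\theta$ at $\theta^0$. Write $\bar\delta(\tau)$ for the reweighted mean of $\delta_t$, and define
\[
Y_t(\tau)=\frac{\exp(\tau'\delta_t)}{\E\exp(\tau'\delta_t)}\Big[\{\delta_t-\bar\delta(\tau)\}\{\delta_t-\bar\delta(\tau)\}'-\cC(\tau;G^0)\Big].
\]
Let $\zeta_t(\tau)$ stack the vectors $M_{\lambda^0_{-j}}[Y_t(\tau)]_{-j,j}$. With integrals over $\|\tau\|\le\bar\tau$, put
\[
H=\int D(\tau)'D(\tau)\,d\tau,\qquad\Omega={\rm Var}\int D(\tau)'\zeta_t(\tau)\,d\tau .
\]

\begin{theorem}\label{th:dist}
Under Assumptions~\ref{ass:con} and~\ref{ass:dist}, the matrix $H$ is positive definite, and
\[
\sqrt T\,(\widehat\theta-\theta^0)\ \to_d\ {\cal N}(0,\,H^{-1}\Omega H^{-1}).
\]
\end{theorem}

The main content of the theorem is that $H>0$. This plays the role of an instrument relevance condition, but here it is a conclusion. Since the factors are not estimated, there is no incidental parameter bias to correct.

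\section{Conclusion}

Interactive fixed effects were introduced into the BLP model to absorb endogeneity. We have shown that, with independent idiosyncratic shocks, they also identify the distribution of tastes from market shares alone. The result is nonparametric and holds for a fixed number of products. For normal tastes it yields an estimator that converges at the usual rate.

We have not studied finite-sample precision, which will depend on how much shares vary across markets, or the rate of the nonparametric estimator. It also remains open whether the result extends to firms that observe all demand shocks before setting prices.

\appendix

\section{Proofs}

The letter $C$ denotes a constant that may change from line to line. With $x_0=0$, let $\pi_j(x)=\exp(x_j)/\sum_{l=0}^J\exp(x_l)$, and let $W(\delta;G)=\E\log\sum_{l=0}^J\exp(\delta_l+v_l)$. We use three elementary facts.

\begin{itemize}
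\item[(F1)] $\nabla W=\sigma$ and $\nabla^2W>0$. Moreover, $W$ differs from $\log\sum_l\exp(\delta_l)$ by at most $\E|v|_\infty$.
\item[(F2)] The function $\sigma(\cdot\,;G)$ is real analytic, because $\pi_j$ is holomorphic and bounded where $|{\rm Im}\,x|_\infty<\pi/4$. Under ID(ii), a real analytic function that vanishes on the support of $\delta$ vanishes on $\R^J$. Indeed, the support contains a translate of the product of the supports of the $e_j$. Each of these has an accumulation point, so the identity theorem applies to one variable at a time.
\item[(F3)] The map $x\mapsto\sigma_0(-x;G)$ is the distribution function of $(v_j+\epsilon_j-\epsilon_0)_{j=1}^J$. The characteristic function of $(\epsilon_j-\epsilon_0)_{j=1}^J$ is $\Gamma(1+i\sum_j\tau_j)\prod_j\Gamma(1-i\tau_j)$, which has no zeros.
\end{itemize}

Throughout, $V$ is a subspace of $\R^J$ of dimension at most $2R$. We let $z_1,\dots,z_J\in\R^{2R}$ be the rows of a matrix whose columns span $V$, so that $b\perp V$ means $\sum_jb_jz_j=0$.

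\subsection{Preliminary Lemmas}

For $k\in\{0,\dots,J\}$ define
\[
r_k(\delta)=\sum_{l\in\{0,\dots,J\}\setminus\{k\}}\exp(\delta_l-\delta_k),\qquad\rho_k(\delta)=\min\{1,r_k(\delta)^{1/2}\}.
\]
These are small when product $k$ dominates the market.

\begin{lemma}\label{lem:corner}
Let $G$ and $\tilde G$ satisfy MOD(i). For every $k$ there is a vector $c^k$ such that $\sigma(\delta;G)=\sigma(\tilde\delta;\tilde G)$ implies
\[
\|\tilde\delta-\delta\|\le C,\qquad\|\tilde\delta-\delta-c^k\|\le C\rho_k(\delta)^2 .
\]
Here $C$ depends only on $J$ and on a bound for $\E\exp(4|v|_\infty)$ under $G$ and $\tilde G$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $\mu_{jk}=\E\exp(v_j-v_k)$, which lies in $[1,C]$. Let $\E_{jk}$ be the expectation under the density $\exp(v_j-v_k)/\mu_{jk}$ with respect to $G$. With $Z=\sum_{l\ne k}\exp(\delta_l-\delta_k+v_l-v_k)$, Jensen's inequality gives
\begin{equation}\label{jensen}
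\sigma_j=\exp(\delta_j-\delta_k)\,\mu_{jk}\,\E_{jk}\frac1{1+Z},\qquad\frac1{1+Cr_k(\delta)}\le\E_{jk}\frac1{1+Z}\le1 .
\end{equation}
Therefore
\begin{equation}\label{odds}
\big|\log(\sigma_j/\sigma_0)-\delta_j-\log(\mu_{jk}/\mu_{0k})\big|\le\log\{1+Cr_k(\delta)\}.
\end{equation}
If $k$ maximizes $\delta_k$, then $r_k(\delta)\le J$. Hence the log odds are within $C$ of $\delta$, and likewise of $\tilde\delta$. This is the first bound, and it implies $r_k(\tilde\delta)\le Cr_k(\delta)$ for every $k$. The second bound now follows from \eqref{odds} for $G$ and $\tilde G$, with $c^k_j=\log(\mu_{jk}/\mu_{0k})-\log(\tilde\mu_{jk}/\tilde\mu_{0k})$.
\end{proof}

The next lemma uses the classical device of a basis of maximal volume, as in Awerbuch and Kleinberg (2008).

\begin{lemma}\label{lem:select}
Given at least $2d+1$ vectors $y_j$ in a $d$-dimensional space, there are an index $k$ and numbers $\eta_j$ such that $\sum_j\eta_jy_j=0$, $\eta_k=1$, and $|\eta_j|\le1/2$ for $j\ne k$.
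\end{lemma}

\begin{proof}[\bf Proof]
Select from the vectors a basis of their span that has maximal volume. Do the same among the remaining vectors. At least one vector $y_k$ is left over. By Cramer's rule, its coefficients in either basis are at most one in absolute value. Average the two representations.
\end{proof}

For $m\in(0,\infty]$ let $w_m(y)=\{\exp(-y)+\exp(-m)\}^{-1}$. The function $\log w_m$ is Lipschitz with constant one, and $w_m(y)$ increases to $w_\infty(y)=\exp(y)$ as $m\to\infty$. Let $a_j=\sup\{\tau\ge0:\E\exp(\tau e_j)<\infty\}$.

\begin{lemma}\label{lem:weight}
Let Assumptions MOD and ID hold, and let $V$ contain the columns of $\lambda$. Let $A$ be a set of $4R+1$ products with $a_j>0$ for all $j\in A$. Then there are $B\subset A$, $k\in B$, vectors $b_n\perp V$ that vanish outside $B$, and $m_n\in(0,\infty]$ with the following property. The weights $\omega_n=w_{m_n}(b_n'\delta)/\E w_{m_n}(b_n'\delta)$ are well defined, and for all $L,N>0$,
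\begin{equation}\label{dominate}
\E\Big[\omega_n\big(\exp\{L(1+\|b_n\|)\rho_k(\delta)\}-1\big)\,1\{\|\delta_{-B}\|\le N\}\Big]\to0 .
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof]
Note that $b'\delta=b'e$ when $b\perp V$. Let $I=\{j\in A:a_j=\infty\}$, and let $d$ be the dimension of the span of $\{z_j:j\in I\}$.

\emph{Case 1: $|I|\le2d$.} Then $|A\setminus I|\ge2(2R-d)+1$. Apply Lemma~\ref{lem:select} to the vectors $a_jz_j$, $j\in A\setminus I$, in the quotient of $\R^{2R}$ by the span of $\{z_j:j\in I\}$. Set $b_j=\frac32a_j\eta_j$ on $A\setminus I$, and choose the $b_j$ on $I$ so that $b\perp V$. Take $B=A$, $b_n=b$ and $m_n=n$.

Let $S=\sum_{j\ne k}b_je_j$. Since $|b_j|<a_j$ for $j\in A\setminus\{k\}$, ID(iii) gives $\E\exp|S|<\infty$. By the Lipschitz property of $\log w_n$ and independence,
\[
\omega_n\le C\exp(|S|)\,\bar\omega_n,\qquad\bar\omega_n=w_n(b_ke_k)/\E w_n(b_ke_k).
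\]
Since $b_k>a_k$, we have $\E w_n(b_ke_k)\to\infty$, whereas $w_n(b_ke_k)\le\exp(b_kx)$ on $\{e_k\le x\}$. Under the density $\bar\omega_n$, therefore, $e_k\to\infty$ in probability, while $(f,e_{-k})$ keeps its distribution. Hence $\rho_k(\delta)\to0$ in probability. As $\rho_k\le1$ and $\exp|S|$ has a fixed integrable distribution, \eqref{dominate} follows.

\emph{Case 2: $|I|\ge2d+1$.} Take $B=I$ and $m_n=\infty$. For $j\in I$, the function $\cK_j(\tau)=\log\E\exp(\tau e_j)$ is finite on $\R$ by ID(iii), and strictly convex. Using ID(iv) at $x=\tau/(2q)$ gives $\cK_j(\tau)\ge\tau^2/(4q)$ for large $\tau$. By convexity, the derivative of $\cK_j$ at such $\tau$ is at least $\tau/(4q)$. Let $\tau_j(x)$ be the point at which this derivative equals $x$. For large $x$ it is well defined, increases to infinity, and is at most $4qx$.

Choose $\kappa>0$ with $(1+\kappa)^{|I|}<5/4$. If $\prod_{j\in I}\tau_j((1+\kappa)x)>\frac54\prod_{j\in I}\tau_j(x)$ for all large $x$, iteration would contradict $\tau_j(x)\le4qx$. Each $\tau_j$ is increasing, so there are $x_n\to\infty$ with
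\begin{equation}\label{slow}
\tau_j((1+\kappa)x_n)\le\tfrac54\tau_j(x_n)\qquad\text{for all }j\in I.
\end{equation}
Write $\tau_{jn}=\tau_j(x_n)$. Apply Lemma~\ref{lem:select} to the vectors $\tau_{jn}z_j$, $j\in I$, and set $b_{nj}=\frac32\tau_{jn}\eta_{jn}$. Along a subsequence, the index $k$ does not depend on $n$. Then $b_n\perp V$, $\|b_n\|=O(x_n)$, $b_{nk}=\frac32\tau_{kn}$, and $b_{nj}\le\frac34\tau_{jn}$ for $j\in I\setminus\{k\}$.

Let $P_n$ have density $\omega_n$. Under $P_n$ the distribution of $f$ is unchanged, and for $j\in I$ the cumulant generating function of $e_j$ is $\cK_j(b_{nj}+\cdot)-\cK_j(b_{nj})$. By convexity and \eqref{slow},
\begin{align*}
\cK_k(b_{nk}-\tau_{kn}/4)-\cK_k(b_{nk})&\le-(1+\kappa)x_n\tau_{kn}/4,\\
\cK_j(b_{nj}+\tau_{jn}/4)-\cK_j(b_{nj})&\le x_n\tau_{jn}/4\qquad(j\in I\setminus\{k\}).
\end{align*}
Chernoff's inequality then yields
\begin{align*}
P_n\{e_k\le(1+2\kappa/3)x_n\}&\le\exp(-\kappa x_n\tau_{kn}/12),\\
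P_n\{e_j\ge(1+\kappa/3)x_n\}&\le\exp(-\kappa x_n\tau_{jn}/12).
\end{align*}
These bounds are $o(\exp(-L'x_n))$ for every $L'$, because $\tau_{jn}\to\infty$. By MOD(iii), so is $P_n\{|\lambda f|_\infty\ge\kappa x_n/12\}$. Since $\|b_n\|=O(x_n)$ and $\rho_k\le1$, these events contribute $o(1)$ to \eqref{dominate}. Outside them, if $\|\delta_{-B}\|\le N$ and $n$ is large, then $\delta_k-\delta_l\ge\kappa x_n/6$ for every $l\ne k$, including $l=0$. There $(1+\|b_n\|)\rho_k(\delta)\to0$ uniformly.
\end{proof}

Call a function $\ell$, defined near $0\in\R^J$, \emph{$V$-separable} if
\[
\ell(\tau+x\iota_j)-\ell(\tau)=\ell(\tau+b+x\iota_j)-\ell(\tau+b)
\]
for all $j$ and all sufficiently small $\tau$, $x$ and $b$ with $b\perp V$ and $b_j=0$. For smooth $\ell$ with $\ell(0)=0$, consider the condition
\begin{equation}\label{mixed}
b'\,\nabla^2\ell(\tau)\,\iota_j=0\quad\text{for all small $\tau$, all $j$, and all $b\perp V$ with $b_j=0$.}
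\end{equation}
By integration, \eqref{mixed} implies $V$-separability. It also implies, for small $x$ and $\tau$,
\begin{equation}\label{additive}
\ell(xb+\tau)=\ell(xb)+\ell(\tau)\quad\text{if $b\perp V$, and $b$ and $\tau$ have disjoint supports.}
\end{equation}

\begin{lemma}\label{lem:glue}
Let $\ell$ be $V$-separable, and let it vanish at all small vectors with at most $2R+1$ non-zero entries. Then $\ell=0$ near zero.
\end{lemma}

\begin{proof}[\bf Proof]
Fix $j$. Choose a set $S$ of at most $2R$ indices other than $j$ such that $\{z_l:l\in S\}$ is a basis of the span of $\{z_l:l\ne j\}$. For each $\tau$ there is a unique $\tau^*$, supported on $S\cup\{j\}$, with $\tau^*_j=\tau_j$ and $\tau^*-\tau\perp V$. It is linear in $\tau$. Hence $\ell(\tau+x\iota_j)-\ell(\tau)=\ell(\tau^*+x\iota_j)-\ell(\tau^*)=0$ for small $\tau$ and $x$. This holds for every $j$, and $\ell(0)=0$.
\end{proof}

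The first half of the next proof is the standard uniqueness argument for gradient maps.

\begin{lemma}\label{lem:transport}
Let $\delta$ and $G$ belong to a structure that satisfies ID(ii), and let $\tilde G$ satisfy MOD(i). Suppose that $\sigma(\delta;G)=\sigma(\tilde\delta;\tilde G)$ almost surely, and that $\tilde\delta=_d\delta+c$ for a constant vector $c$. Then $\tilde G=G$.
\end{lemma}

\begin{proof}[\bf Proof]
Put $W=W(\cdot\,;G)$, $\bar W=W(\cdot+c\,;\tilde G)$ and $\bar\delta=\tilde\delta-c$. Then $s=\nabla W(\delta)=\nabla\bar W(\bar\delta)$, and by convexity
\[
W(\bar\delta)-W(\delta)\ \ge\ s'(\bar\delta-\delta)\ \ge\ \bar W(\bar\delta)-\bar W(\delta).
\]
The first inequality is strict unless $\bar\delta=\delta$. By (F1), the function $W-\bar W$ is bounded, so it has the same expectation at $\bar\delta$ and at $\delta$. Thus $\bar\delta=\delta$ almost surely.

It follows that $\sigma(x;G)=\sigma(x+c;\tilde G)$ on the support of $\delta$, and on $\R^J$ by (F2). By (F3), $v=_d\tilde v+c$. Both taste vectors have mean zero, so $c=0$.
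\end{proof}

\subsection{Proof of Identification}

\begin{proof}[\bf Proof of Theorem~\ref{th:id}]
Define $\tilde\delta=\sigma^{-1}(\sigma(\delta;G);\tilde G)$. Observational equivalence means that $\tilde\delta=_d\tilde\lambda\tilde f+\tilde e$. Let $V$ be the span of the columns of $\lambda$ and $\tilde\lambda$. Parts 1 and 2 show that, for every set $A$ of $4R+1$ products,
\begin{equation}\label{marginal}
\tilde\delta_{-A}\text{ is distributed as a translate of }\delta_{-A}.
\end{equation}

\emph{Part 1.} Suppose that $a_j>0$ for all $j\in A$. Take $B$, $k$, $b_n$ and $m_n$ from Lemma~\ref{lem:weight}, and put $\bar\delta=\tilde\delta-c^k$. The only property of the second structure that we use in this part is that
\begin{equation}\label{indep}
b'\tilde\delta\text{ and }\tilde\delta_{-B}\text{ are independent if $b\perp V$ vanishes outside $B$.}
\end{equation}
The same is true of $\delta$. Let $h$ be smooth with compact support, and define
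\[
U_n=w_{m_n}(b_n'\bar\delta)/w_{m_n}(b_n'\delta),\qquad\chi_n=\E(\omega_nU_n).
\]
By Lemma~\ref{lem:corner}, $|\log U_n|\le C\|b_n\|\rho_k$ and $|h(\bar\delta_{-B})-h(\delta_{-B})|\le C\rho_k$. There is also an $N$ such that both values of $h$ are zero unless $\|\delta_{-B}\|\le N$. By independence and \eqref{dominate},
\[
\chi_n\E h(\bar\delta_{-B})-\E h(\delta_{-B})=\E\big[\omega_n\{U_nh(\bar\delta_{-B})-h(\delta_{-B})\}\big]\to0 .
\]
Choosing one $h$ with $\E h(\bar\delta_{-B})>0$ shows that $\chi_n$ has a finite limit $\chi$. As $h$ is arbitrary, the distribution of $\delta_{-B}$ is $\chi$ times that of $\bar\delta_{-B}$. Hence $\chi=1$, and \eqref{marginal} holds.

\emph{Part 2.} Suppose that $a_k=0$ for some $k\in A$. For $x>0$ and $m<\infty$, let $P_{x,m}$ and $\tilde P_{x,m}$ have densities proportional to $w_m(x\delta_k)$ and $w_m(x\tilde\delta_k)$. By Lemma~\ref{lem:corner}, the logarithm of the ratio of these densities is at most $Cx$ in absolute value. Their total variation distance therefore tends to zero as $x\to0$, uniformly in $m$.

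Under $P_{x,m}$, the density of $(f,e_{-k})$ relative to its original distribution is at least
\[
\exp(-x|\lambda_k'f|)\big/\E\exp(x|\lambda_k'f|).
\]
The expectation of this lower bound tends to one as $x\to0$. So the distribution of $(f,e_{-k})$, and hence of $\delta_{-k}$, converges in total variation to the original one, uniformly in $m$. The same argument applies to $\tilde\delta_{-k}$ under $\tilde P_{x,m}$.

For fixed $x$, we have $\E w_m(x\delta_k)\to\infty$ as $m\to\infty$, while $\E[w_m(x\delta_k)1\{e_k\le n\}]$ stays bounded. We can thus take $x_n\to0$, and then $m_n$ so large that $P_{x_n,m_n}(e_k\le n)\le1/n$. Under these measures $\rho_k(\delta)\to0$ in probability, and so $\tilde\delta-\delta\to c^k$ in probability. Taking limits gives $\tilde\delta_{-k}=_d\delta_{-k}+c^k_{-k}$, which implies \eqref{marginal}.

\emph{Part 3.} Since $J\ge6R+2$, every set of at most $2R+1$ products is disjoint from some $A$. No distribution on $\R$ is invariant under a non-zero translation, so the translation $c_j$ of coordinate $j$ in \eqref{marginal} does not depend on $A$. Let $\varphi$ and $\tilde\varphi$ be the characteristic functions of $\delta$ and $\tilde\delta-c$. They agree at all vectors with at most $2R+1$ non-zero entries. Near zero,
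\[
\log\varphi(\tau)=\log\varphi_f(\lambda'\tau)+\sum_j\log\varphi_{e_j}(\tau_j),
\]
and similarly for $\tilde\varphi$. Thus $\log\tilde\varphi-\log\varphi$ is $V$-separable, and $\tilde\varphi=\varphi$ near zero by Lemma~\ref{lem:glue}.

To extend this equality, let $\Psi(\tau)=\varphi_f(\lambda'\tau)/\prod_j\varphi_f(\lambda_j\tau_j)$, and define $\tilde\Psi$ in the same way. By MOD(iii), these are ratios of entire functions. On a dense open subset of $\R^J$ that contains zero,
\[
\varphi(\tau)=\Psi(\tau)\prod_j\varphi(\tau_j\iota_j),\qquad\tilde\varphi(\tau)=\tilde\Psi(\tau)\prod_j\varphi(\tau_j\iota_j).
\]
Hence $\Psi=\tilde\Psi$ near zero, and then on the whole set by analyticity. By continuity, $\varphi=\tilde\varphi$ on $\R^J$. So $\tilde\delta=_d\delta+c$, and Lemma~\ref{lem:transport} gives $\tilde G=G$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:msw}]
Condition on $X=x$ and absorb $x\beta$ into $e$. Theorem~\ref{th:id} gives $x\nu=_dx\tilde\nu$ for almost every $x$. Using one such $x$ of rank $K$ gives $\nu=_d\tilde\nu$. The two models then assign the same $\delta$ to each $(s,X)$. Comparing their expressions for $\E(\delta\,|\,X)$ shows that $X(\beta-\tilde\beta)$ lies almost surely in a translate of the span of $(\lambda,\tilde\lambda)$. Under the last condition of the corollary, this forces $\beta=\tilde\beta$.
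\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:fail}]
The sum $\gamma=\sum_j\gamma_j$ is standard exponential and is independent of $(\gamma_j/\gamma)_{j=1}^J$. Consider the random intercept model with $\tilde\delta_j=\tilde f+\log\gamma_j$. In both models $s_j/(1-s_0)=\gamma_j/\gamma$. The odds $(1-s_0)/s_0$ equal $\gamma\exp(f)$ in the plain logit model, and $\psi(\gamma\exp(\tilde f))$ in the other, where
\[
\psi(x)=\Big[\E\frac1{1+x\exp(\nu)}\Big]^{-1}-1
\]
is an increasing bijection of $[0,\infty)$. It suffices to choose $\tilde f$ so that the two odds have the same distribution.

We use two results from Schilling, Song and Vondra\v cek (2012, Theorems 7.3 and 5.2). The reciprocal of a non-zero Stieltjes function $x\mapsto\int(x+y)^{-1}\mu(dy)$ is a Bernstein function. Every Bernstein function $\psi$ with $\psi(0)=0$ is the Laplace exponent of a subordinator $(S_y)_{y\ge0}$, meaning that $\E\exp(-xS_y)=\exp\{-y\psi(x)\}$. The expectation in our $\psi$ equals $\E[\exp(-\nu)/\{x+\exp(-\nu)\}]$, which is a Stieltjes function, so both results apply.

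Take the subordinator independent of $f$ and of the $\gamma_j$. Let $S$ be its value at time $\exp(-f)$, and put $\tilde f=-\log S$. Then
\[
P\{\gamma\exp(\tilde f)>x\}=\E\exp(-xS)=\E\exp\{-\exp(-f)\psi(x)\}=P\{\gamma\exp(f)>\psi(x)\},
\]
so the odds have the same distribution.

It remains to check MOD(iii) for $\tilde f$. The subordinator has drift $\lim_{x\to\infty}\psi(x)/x=1/\E\exp(-\nu)$. Thus $S\ge\exp(-f)/\E\exp(-\nu)>0$, and all negative moments of $S$ are finite. All derivatives of $\psi$ are finite at zero, so $\E(S^n|f)$ is a polynomial in $\exp(-f)$, and all positive moments are finite as well.
\end{proof}

\subsection{Proof of Consistency}

\begin{proof}[\bf Proof of Theorem~\ref{th:con}]
The set $\cG$ is tight and closed, hence compact. By Lemma~\ref{lem:corner}, $\|\delta_t(G)-\delta_t\|\le C$ on $\cG$. If $G_n\to G$, every limit point of $\delta_t(G_n)$ solves $\sigma(\cdot\,;G)=s_t$, so $\delta_t(G)$ is continuous in $G$. The summands that enter $\widehat\cC(\tau;G)$ are therefore continuous in $(\tau,G)$ and bounded by $C(1+\|\delta_t\|^2)\exp(\bar\tau\|\delta_t\|)$. By the uniform law of large numbers, the criterion in \eqref{est} converges uniformly and almost surely to its continuous population version $Q(G,\lambda)$. By \eqref{cov}, $Q(G^0,\lambda^0)=0$. It remains to show that $Q(G,\lambda)=0$ implies $G=G^0$.

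Let $\tilde\delta=\delta(G)$, and let $V$ be the span of $(\lambda,\lambda^0)$. Let $\tilde\cK$ and $\cK$ be the cumulant generating functions of $\tilde\delta$ and $\delta$. If $Q(G,\lambda)=0$, then $\tilde\cK$ satisfies \eqref{mixed}, as does $\cK$. Equation \eqref{additive} for $\tilde\cK$ gives \eqref{indep}. Also, all $a_j$ are positive by Assumption~\ref{ass:con}(ii). So Part 1 of the proof of Theorem~\ref{th:id} gives \eqref{marginal} for every $A$, with a common translation $c$ as in Part 3. Lemma~\ref{lem:glue}, applied to $\tilde\cK(\tau)-\cK(\tau)-c'\tau$, yields $\tilde\delta=_d\delta+c$. By Lemma~\ref{lem:transport}, $G=G^0$.
\end{proof}

\subsection{Proof of Limiting Distribution}

Write $\delta(\alpha)$ for the inverse of a given share vector under ${\cal N}(0,\Sigma(\alpha))$.

\begin{lemma}\label{lem:deriv}
The first and second derivatives of $\delta(\alpha)$ are bounded, uniformly in $s$ and in $\alpha$ near $\alpha^0$. Let $u=u(\delta)$ be its derivative at $\alpha^0$ in a direction $\dot\alpha$, viewed as a function of $\delta=\delta(\alpha^0)$. For every $k$ there is a vector $\dot c^k$ with $\|u-\dot c^k\|\le C\rho_k(\delta)$.
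\end{lemma}

\begin{proof}[\bf Proof]
For normal tastes, $\partial\sigma_j/\partial\alpha_l=\frac12{\rm Tr}(\Sigma_l\nabla^2_\delta\sigma_j)$. Every derivative of $\pi_j$ is bounded by a multiple of $\pi_j$. So all derivatives of positive order of the log odds with respect to $(\delta,\alpha)$ are bounded. By the implicit function theorem, the first claim follows once their Jacobian with respect to $\delta$ has a uniformly bounded inverse.

Define the stochastic matrix $\Pi_{jl}=\E[\pi_j(\delta+v)\pi_l(\delta+v)]/\sigma_j$ on $\{0,\dots,J\}$. For a direction $x$ with $x_0=0$, the derivative of $\log\sigma_j$ is $(x-\Pi x)_j$. If $k$ maximizes $\delta_k$, then by \eqref{jensen}, for every $j$,
\[
\Pi_{jk}=\frac{\E_{jk}(1+Z)^{-2}}{\E_{jk}(1+Z)^{-1}}\ge\E_{jk}(1+Z)^{-1}\ge c_0>0 .
\]
Let ${\rm osc}(x)=\max_jx_j-\min_jx_j$. Then ${\rm osc}(\Pi x)\le(1-c_0)\,{\rm osc}(x)$, and so ${\rm osc}(x-\Pi x)\ge c_0|x|_\infty$. The derivative of the log odds in direction $x$ thus has maximum norm at least $c_0|x|_\infty/2$, as required.

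For normal tastes, $\log\mu_{jk}$ is linear in $\alpha$. Lemma~\ref{lem:corner} therefore gives a vector $\dot c^k$ with $\|\delta(\alpha^0+x\dot\alpha)-\delta-x\dot c^k\|\le C\rho_k^2$ for small $x>0$. By Taylor's theorem, $\|u-\dot c^k\|\le C\rho_k^2/x+Cx$. Take $x$ to be a small fixed multiple of $\rho_k$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:dist}]
\emph{Part 1: consistency.} By Theorem~\ref{th:con}, $\widehat\alpha\to\alpha^0$. Suppose that $Q(G^0,\lambda)=0$. Then $\lambda^0\Phi(0)\lambda^{0\prime}$ agrees off the diagonal with $\lambda\Xi'$ for some $J\times R$ matrix $\Xi$. For given $j$, let $S_1$ and $S_2$ be the sets of rows in Assumption~\ref{ass:dist}(iii). The minor with rows $S_1\cup\{j\}$ and columns $S_2\cup\{j\}$ vanishes for both matrices. It contains one diagonal entry, whose cofactor is non-zero. So the diagonals agree too, and the normalization gives $\lambda=\lambda^0$. Hence $\widehat\theta\to\theta^0$.

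\emph{Part 2: a null direction only translates the distribution of $\delta$.} Suppose that $\dot\theta=(\dot\alpha,\dot\lambda)$ satisfies $\dot\theta'H\dot\theta=0$. Then $D(\tau)\dot\theta=0$ for $\|\tau\|\le\bar\tau$. With $u$ from Lemma~\ref{lem:deriv}, the derivative of the cumulant generating function of $\delta(\alpha)$ in direction $\dot\alpha$ is
\[
\dot\cK(\tau)=\E[\exp(\tau'\delta)\,\tau'u]\big/\E\exp(\tau'\delta).
\]
Differentiating $M_{\lambda_{-j}}\lambda_{-j}=0$ and using \eqref{cov}, we can write $D(\tau)\dot\theta=0$ as
\begin{equation}\label{null}
M_{\lambda^0_{-j}}\Big\{[\nabla^2\dot\cK(\tau)]_{-j,j}-\dot\lambda_{-j}\Phi(\tau)\lambda^0_j\Big\}=0\qquad\text{for all }j.
\end{equation}
Let $V$ be the span of $(\lambda^0,\dot\lambda)$. Then $\dot\cK$ satisfies \eqref{mixed}.

Fix a set $A$ of $4R+1$ products, and take $B$, $k$, $b_n$ and $\omega_n$ from Lemma~\ref{lem:weight}. Define $\cD(F)=\E[(u-\dot c^k)'\nabla F(\delta)]$. Equation \eqref{additive}, for $\cK$ and $\dot\cK$, gives
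\begin{equation}\label{leibniz}
\cD(F_1F_2)=\cD(F_1)\,\E F_2+\cD(F_2)\,\E F_1
\end{equation}
for $F_1=\exp(xb_n'\delta)$ and $F_2=\exp(\tau'\delta)$, where $x$ and $\tau$ are small and $\tau$ vanishes on $B$. Both sides are holomorphic wherever the real parts of $x$ and $\tau$ are small, so \eqref{leibniz} holds for all imaginary $x$ and $\tau$. By Fourier inversion, it holds for smooth compactly supported functions $F_1$ of $b_n'\delta$ and $F_2=h$ of $\delta_{-B}$. By truncation, it also holds for $F_1=\omega_n$, since $\omega_n$ is integrable, $\|\nabla\omega_n\|\le\|b_n\|\omega_n$, and $u$ is bounded. Thus
\[
\cD(\omega_nh)=\cD(\omega_n)\,\E h+\cD(h).
\]
The left side tends to zero by Lemma~\ref{lem:deriv} and \eqref{dominate}. Hence $\cD(h)=\chi\,\E h$ for a constant $\chi$. Letting $h$ run through cutoff functions that tend to one, with gradients tending uniformly to zero, shows that $\chi=0$. Truncating once more, $\cD(\exp(\tau'\delta))=0$ for small $\tau$ that vanish on $A$. So $\dot\cK$ is linear on such $\tau$.

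Put $c=\E u=\nabla\dot\cK(0)$. Since $A$ was arbitrary, Lemma~\ref{lem:glue} gives $\dot\cK(\tau)=c'\tau$ near zero. Repeating the continuation, inversion and truncation steps, we obtain
\begin{equation}\label{shift}
\E[(u-c)'\nabla F(\delta)]=0
\end{equation}
for all smooth bounded $F$ with bounded gradient.

\emph{Part 3: $H$ is positive definite.} Let $\dot\Sigma=\sum_l\dot\alpha_l\Sigma_l$, and define the differential operator ${\cal A}=\frac12{\rm Tr}(\dot\Sigma\nabla^2)+c'\nabla$. The function $F={\cal A}W(\cdot\,;G^0)$ is analytic and bounded, with bounded gradient. Differentiating the share equations with respect to $\alpha$ at fixed $s$ gives $\nabla F=-\nabla^2W\,(u-c)$. By \eqref{shift},
\[
\E[(u-c)'\,\nabla^2W(\delta)\,(u-c)]=0 .
\]
So $u=c$ almost surely, and $\nabla F={\cal A}\sigma$ vanishes on $\R^J$ by (F2). Then ${\cal A}\sigma_0=0$ as well. By (F3), $\sigma_0(-x)$ is a distribution function whose characteristic function has no zeros, as $v$ is normal. Differentiating once in each coordinate and taking Fourier transforms gives $-\frac12\tau'\dot\Sigma\tau+ic'\tau=0$ for all $\tau$. Hence $\dot\Sigma=0$ and $\dot\alpha=0$.

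Now \eqref{null} at $\tau=0$ says that $\dot\lambda\Phi(0)\lambda^{0\prime}=\lambda^0\Xi'+\Delta$ for some $\Xi$ and some diagonal $\Delta$. For given $j$, there are vectors $b_1$ and $b_2$ orthogonal to $\lambda^0$, supported on $S_1\cup\{j\}$ and $S_2\cup\{j\}$, with $j$-th entry one. Then $\Delta_{jj}=b_1'\Delta b_2=0$. Consequently $M_{\lambda^0}\dot\lambda=0$. The first $R$ rows of $\dot\lambda$ are zero, so $\dot\lambda=0$. This proves $H>0$.

\emph{Part 4: the limit.} Let $\widehat g$ stack the $\widehat g_j$. By Lemma~\ref{lem:deriv} and the uniform law of large numbers, its Jacobian converges to that of $g$, uniformly in $\tau$ and in $\theta$ near $\theta^0$. The summands that enter $\widehat\cC(\tau;G^0)$ are Lipschitz in $\tau$, with an envelope and a Lipschitz constant that are square integrable by Assumption~\ref{ass:con}(ii). The functional central limit theorem and the delta method give
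\[
\sqrt T\,\widehat g(\tau;\theta^0)=T^{-1/2}\sum_t\zeta_t(\tau)+o_p(1),
\]
uniformly in $\tau$. A mean value expansion of the first-order condition of \eqref{est} now yields
\[
\sqrt T\,(\widehat\theta-\theta^0)=-H^{-1}\,T^{-1/2}\sum_t\int D(\tau)'\zeta_t(\tau)\,d\tau+o_p(1),
\]
and the result follows from the central limit theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, 5:111--150.

\bibitem{AK} Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74:97--114.

\bibitem{BB} Benkard, C. L. and Berry, S. (2006). On the nonparametric identification of nonlinear simultaneous equations models: Comment on Brown (1983) and Roehrig (1988). \emph{Econometrica}, 74:1429--1440.

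\bibitem{B94} Berry, S. (1994). Estimating discrete-choice models of product differentiation. \emph{RAND Journal of Economics}, 25:242--262.

\bibitem{BH14} Berry, S. and Haile, P. (2014). Identification in differentiated products markets using market level data. \emph{Econometrica}, 82:1749--1797.

\bibitem{BH21} Berry, S. and Haile, P. (2021). Foundations of demand estimation. In \emph{Handbook of Industrial Organization}, Vol.~4. Elsevier.

\bibitem{BH24} Berry, S. and Haile, P. (2024). Nonparametric identification of differentiated products demand using micro data. \emph{Econometrica}, 92:1135--1162.

\bibitem{BLP} Berry, S., Levinsohn, J., and Pakes, A. (1995). Automobile prices in market equilibrium. \emph{Econometrica}, 63:841--890.

\bibitem{BR} Bonhomme, S. and Robin, J.-M. (2009). Consistent noisy independent component analysis. \emph{Journal of Econometrics}, 149:12--25.

\bibitem{BCHL} Borusyak, K., Chen, J., Hull, P., and Lei, L. (2025). Nonparametric identification of demand without exogenous product characteristics. arXiv:2512.23211.

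\bibitem{Br} Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Communications on Pure and Applied Mathematics}, 44:375--417.

\bibitem{Ch} Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics}, 32:189--218.

\bibitem{CGHP} Chernozhukov, V., Galichon, A., Henry, M., and Pass, B. (2021). Identification of hedonic equilibrium and nonseparable simultaneous equations. \emph{Journal of Political Economy}, 129:842--870.

\bibitem{DHK} Dunker, F., Hoderlein, S., and Kaido, H. (2023). Nonparametric identification of random coefficients in aggregate demand models for differentiated products. \emph{Econometrics Journal}, 26:279--306.

\bibitem{GK} Gabaix, X. and Koijen, R. (2024). Granular instrumental variables. \emph{Journal of Political Economy}, 132:2274--2303.

\bibitem{HP} Hyv\"arinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. \emph{Neural Networks}, 12:429--439.

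\bibitem{JMR} Jiang, R., Manchanda, P., and Rossi, P. (2009). Bayesian analysis of random coefficient logit models using aggregate data. \emph{Journal of Econometrics}, 149:136--148.

\bibitem{LOZ} Lewis, G., Ozaltun, B., and Zervas, G. (2021). Maximum likelihood estimation of differentiated products demand systems. arXiv:2111.12397.

\bibitem{LST} Lu, Z., Shi, X., and Tao, J. (2023). Semi-nonparametric estimation of random coefficients logit model for aggregate demand. \emph{Journal of Econometrics}, 235:2245--2265.

\bibitem{LS} Lu, Z. and Shimizu, K. (2025). Estimating discrete choice demand models with sparse market-product shocks. arXiv:2501.02381, revised 2026.

\bibitem{MM} MacKay, A. and Miller, N. (2025). Estimating models of supply and demand: Instruments and covariance restrictions. \emph{American Economic Journal: Microeconomics}, 17.

\bibitem{Mc} McCann, R. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Mathematical Journal}, 80:309--323.

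\bibitem{Mo} Monardo, J. (2026). Scalable nonparametric demand estimation in differentiated product markets. arXiv:2610.08467.

\bibitem{MSW} Moon, H. R., Shum, M., and Weidner, M. (2018). Estimation of random coefficients logit demand models with interactive fixed effects. \emph{Journal of Econometrics}, 206:613--644.

\bibitem{SSV} Schilling, R., Song, R., and Vondra\v cek, Z. (2012). \emph{Bernstein Functions: Theory and Applications}, 2nd edition. De Gruyter.

\bibitem{Y} Yeredor, A. (2000). Blind source separation via the second characteristic function. \emph{Signal Processing}, 80:897--902.

\end{thebibliography}

\end{document}
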